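\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\os}{\overline{\sigma}}

\title{A Fixed Point Proof for Periodic Ergodic Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main result of Ma and Zhao on the ergodic control of a uniformly elliptic, weakly dissipative diffusion with time-periodic Lipschitz coefficients. One estimate for constant controls, together with Schauder's theorem, produces a continuous periodic function $w$ of linear growth and a constant $\rho^*$. For every compact control set, the optimal average $\rho$ over eventually periodic Lipschitz feedbacks does not depend on the initial data, and $(w,\rho^*)$ satisfies the dynamic programming principle over progressive controls and solves the periodic Hamilton--Jacobi--Bellman equation in the viscosity sense. If the control set is connected by Lipschitz paths, then $\rho=\rho^*$ and the feedbacks suffice in the dynamic programming principle. An example shows that this condition, which the original statement omits, cannot be dropped.
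\end{abstract}

\section{Introduction}

An ergodic control problem asks for the best long-run average reward
\[
\rho(t,x)=\sup_{u}\limsup_{T\to\infty}\frac1T E\int_t^{t+T}f(s,X_s,u(s,X_s))\,ds
\]
that can be collected along the system
\[
dX_s=b(s,X_s,u(s,X_s))\,ds+\sigma(s,X_s,u(s,X_s))\,dB_s,\qquad X_t=x\in\R^d.
\]
Ma and Zhao \cite{MZ} consider time-periodic Lipschitz coefficients, uniformly elliptic noise and a weakly dissipative drift. Their controls are eventually periodic Lipschitz feedbacks with values in a compact set $U$. Their main result \cite[Theorems 3--5]{MZ} has three parts. The value $\rho(t,x)$ is a constant $\rho$. There is a periodic function $w$ of linear growth such that $(w,\rho)$ satisfies the dynamic programming principle (DPP). This pair is a viscosity solution of the Hamilton--Jacobi--Bellman (HJB) equation.

The argument in \cite{MZ} goes from transition density bounds to a Doeblin condition, and then, by the theorem of Hairer--Mattingly \cite{HM}, to a periodic measure for each feedback. It builds auxiliary value functions from nearly optimal feedbacks, obtains $w$ as a subsequential limit of these, and derives the DPP by pasting controls.

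Related problems have mostly been treated by letting a discount factor vanish; see Arisawa--Lions \cite{AL} and Cosso--Fuhrman--Pham \cite{CFP}. Bardi--Cesaroni \cite{BC} combine this method with the Krylov--Safonov estimates to solve autonomous fully nonlinear equations on $\R^d$ under a Lyapunov condition. When only the drift is controlled, one can also use ergodic backward equations, as in Fuhrman--Hu--Tessitore \cite{FHT} and Hu--Lemonnier \cite{HL}. Cohen--Fedyashov \cite{CF} and Lin--Lise--Touzi \cite{LLT} cover time-periodic models in that way.

The work closest to ours is that of Conforti \cite{Co}, who couples controlled processes by reflection and applies Schauder's theorem to the normalized value operator. His model is autonomous, with constant diffusion coefficient and a drift that is contractive at large distances. We follow the same plan. The coupling is that of Lindvall--Rogers \cite{LR}, in the form given by Priola--Wang \cite{PW}. Adding a small Lyapunov term to a concave function of the distance is an idea found in Eberle--Guillin--Zimmer \cite{EGZ}; see Porretta \cite{Po} for an analytic counterpart. Our proof is short for three reasons.

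(1) Only constant controls are coupled. A bound $|g(x)-g(y)|\le\Phi(x,y)$ survives suprema and limits, so it passes from constant controls to the value operator. The function $\Phi$ is explicit.

(2) The function $w$ comes from a fixed point of the value operator over one period. It is therefore a finite-horizon value function, and inherits its continuity and its DPP. Applied to a one-point control set, the same fixed point gives the average reward of each feedback. We use no density bounds, invariant measures, discounting or regularity theory for nonlinear equations.

(3) Lipschitz feedbacks are recovered by one step of policy improvement among finitely many constant controls. Nearly optimal Markov controls are a classical subject; see Krylov \cite[Chapter 5]{Kr} and, for Lipschitz policies, Pradhan--Y\"uksel \cite{PY}. We prove the version that we need.

Our hypotheses on the coefficients are weaker than those of \cite{MZ}, and we prove the first part of their result for every compact $U$. The other two parts need a correction, since they fail for $U=\{-1,1\}$ (Example \ref{ex}). We prove them with the constant and the feedbacks of \cite{MZ} when $U$ is \emph{Lipschitz connected}, meaning that any two of its points are joined by a Lipschitz path in $U$. Convex sets have this property. For every compact $U$, we prove them with progressive controls and the corresponding constant $\rho^*$. The verification theorem and the backward equations in \cite{MZ} are not discussed.

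Section \ref{s2} fixes the setting. Section \ref{s3} constructs $w$ and proves ergodicity. Sections \ref{s4} and \ref{s5} treat the DPP and the HJB equation. Section \ref{s6}, which the proofs do not use, compares our statements with those of \cite{MZ}.

\section{Preliminaries}\label{s2}

Let $B$ be a $d$-dimensional Brownian motion, let $U\subset\R^k$ be nonempty and compact, and let $\tau>0$. The coefficients $b,\sigma,f$ are defined on $\R\times\R^d\times U$ and take values in $\R^d$, $\R^{d\times d}$ and $\R$. As in \cite{MZ}, $\cA$ consists of the $U$-valued functions $u(s,x)$ which are c\`adl\`ag in $s$ and Lipschitz in $x$, each uniformly in the other variable. For $t\ge0$, let $\hat t$ be the first multiple of $\tau$ strictly after $t$, and put
\[
\cU_t=\{u\in\cA:\ u(s+\tau,\cdot)=u(s,\cdot)\text{ for all }s\ge\hat t\,\}.
\]

\begin{assumption}\label{A}
There are positive constants $C_b,C_\sigma,C_f,L',\lambda,\us,\os$ such that the following hold for $l\in\{b,\sigma,f\}$ and all $s,x,y,v$.

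1) $l$ is continuous, and $\tau$-periodic in $s$.

2) $|l(s,x,v)-l(s,y,v)|\le C_l|x-y|$. For each $u\in\cA$, the function $l(s,x,u(s,x))$ is Lipschitz in $x$ uniformly in $s$, with a constant that may depend on $u$.

3) $2\langle x,b(s,x,v)\rangle\le L'-\lambda|x|^2$.

4) $\us I\le\sigma\sigma'(s,x,v)\le\os I$.
\end{assumption}

This assumption is in force throughout. It follows from \cite[Assumption 1]{MZ}, and it gives $|b|+|f|\le C(1+|x|)$. Condition 2) holds, for instance, if $l$ is Lipschitz in $(x,v)$ uniformly in $s$.

Let $\cV$ be the set of progressively measurable $U$-valued processes. For $\alpha\in\cV$, let $X=X^{t,x,\alpha}$ solve
\[
dX_s=b(s,X_s,\alpha_s)\,ds+\sigma(s,X_s,\alpha_s)\,dB_s,\qquad X_t=x.
\]
We regard $v\in U$ as a constant control and $u\in\cA$ as the control $u(s,X_s)$. With $L=L'+d\os$, the drift of $|X_s|^2$ is at most $L-\lambda|X_s|^2$. Hence, for every control,
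\begin{equation}\label{mom}
E|X_s|^2\le L/\lambda+e^{-\lambda(s-t)}|x|^2 .
\end{equation}

Let $\cC$ be the Banach space of continuous functions on $\R^d$ for which the norm $\|g\|=\sup_x|g(x)|/(1+|x|^2)$ is finite. For $g\in\cC$ and $t\le T$, put
\begin{gather*}
P^\alpha_{t,T}g(x)=E\Big[\int_t^Tf(s,X_s,\alpha_s)\,ds+g(X_T)\Big],\\
G_{t,T}g=\sup_{v\in U}P^v_{t,T}g,\qquad S_{t,T}g=\sup_{\alpha\in\cV}P^\alpha_{t,T}g .
\end{gather*}
These operators are monotone and commute with the addition of constants. By \eqref{mom}, they are Lipschitz for $\|\cdot\|$ with constant $1+L/\lambda$. The value of the ergodic problem is
\[
\rho(t,x)=\sup_{u\in\cU_t}\limsup_{T\to\infty}\frac1T\,P^u_{t,t+T}0(x).
\]

We use two textbook facts about a fixed finite horizon \cite[Sections 3.1 and 3.3]{Kr}. They hold for $g\in\cC$ whenever the coefficients are Borel in time, continuous in the control, and uniformly Lipschitz and of linear growth in $x$. They involve no ellipticity, dissipativity or periodicity.

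\begin{itemize}
\item[(F1)] \emph{Bellman's principle.} The function $V(s,x)=S_{s,T}g(x)$ is continuous for $s\le T$, and $S_{t,T}=S_{t,s}S_{s,T}$ for $t\le s\le T$. For each $\alpha\in\cV$, the process $\int_t^sf(r,X_r,\alpha_r)\,dr+V(s,X_s)$ is a supermartingale on $[t,T]$.
\item[(F2)] \emph{Piecewise constant controls.} As the mesh of $t=t_0<\dots<t_m=T$ tends to zero, $G_{t_0,t_1}\cdots G_{t_{m-1},t_m}g\to S_{t,T}g$ pointwise.
\end{itemize}

By uniqueness in law, $P^v_{t+\tau,T+\tau}=P^v_{t,T}$. So (F2) gives $S_{t+\tau,T+\tau}=S_{t,T}$.

Two local facts will be used in Lemma \ref{fb} only. Write
\[
H^v\varphi(s,x)=f(s,x,v)+b(s,x,v)\cdot D\varphi(s,x)+\tfrac12\operatorname{tr}\big(\sigma\sigma'(s,x,v)D^2\varphi(s,x)\big).
\]

\begin{itemize}
\item[(F3)] \emph{Krylov's estimate and It\^o's formula} \cite[Sections 2.2 and 2.10]{Kr}. Let $\Theta$ be the exit time of $(s,X_s)$ from a cylinder $Q=[t,T')\times\{|y|<N\}$. For Borel functions $F$ one has $E\int_t^\Theta|F(s,X_s)|\,ds\le C_Q\|F\|_{L^{d+1}(Q)}$, with $C_Q$ independent of $x$ and of the control. Up to time $\Theta$, It\^o's formula holds for continuous functions of class $W^{1,2}_{d+1}$ near $\overline Q$, and its stochastic integral has mean zero.
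\item[(F4)] \emph{The linear Kolmogorov equation.} For $v\in U$ and $g\in\cC$, the function $h(s,x)=P^v_{s,T}g(x)$ is locally of class $W^{1,2}_{d+1}$ in $\{s<T\}$, and $\partial_sh+H^vh=0$ almost everywhere. This is the interior $L^p$ theory for linear equations with continuous leading coefficients \cite[Chapter IV, Sections 9--10]{LSU}, the local solutions being identified with $h$ by (F3).
\end{itemize}

\section{Ergodicity results}\label{s3}

We first construct a set of functions, compact modulo constants, which every $S_{t,T}$ preserves. Put $\kappa=(\us/2)^{1/2}$ and $\Sigma=(\sigma\sigma'-\kappa^2I)^{1/2}$. The square root is Lipschitz on symmetric matrices with spectrum in $[\us/2,\os]$. Hence $\Sigma$ is Lipschitz in $x$ for the Hilbert--Schmidt norm, with a constant $C_\Sigma$ independent of $(s,v)$. Put $\Gamma=C_b+C_\Sigma^2/2$.

For $\eps>0$ and $r\ge0$, define $q_\eps$ and $\psi_\eps$ by $\psi_\eps(0)=0$ and
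\[
q_\eps(r)=\big(C_fr+2L\eps-\tfrac12\lambda\eps r^2\big)^+,\qquad
\psi_\eps'(r)=\frac1{\us}\int_r^\infty e^{\Gamma(z^2-r^2)/(2\us)}q_\eps(z)\,dz .
\]
Since $q_\eps$ has compact support, $\psi_\eps$ is bounded. It is nondecreasing and satisfies
\begin{equation}\label{ode}
\us\,\psi_\eps''+\Gamma r\,\psi_\eps'=-q_\eps ,
\end{equation}
so it is also concave. Set
\begin{gather*}
\Phi_\eps(x,y)=\psi_\eps(|x-y|)+\eps(|x|^2+|y|^2),\\
\cK=\{g:\R^d\to\R:\ |g(x)-g(y)|\le\Phi_\eps(x,y)\text{ for all }x,y\text{ and all }\eps>0\}.
\end{gather*}

The set $\cK$ is convex and contains $0$. It is stable under adding constants, under pointwise limits, and under suprema that are finite. It is equicontinuous, because $\Phi_\eps(x,y)\to2\eps|x|^2$ as $y\to x$ and $\eps$ is arbitrary. Its elements also satisfy
\begin{equation}\label{sub}
|g(x)-g(0)|\le\sup\psi_\eps+\eps|x|^2\qquad\text{for all }\eps>0 .
\end{equation}
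By the Arzel\`a--Ascoli theorem, $\cK_0=\{g\in\cK:g(0)=0\}$ is therefore compact in $\cC$. In particular, pointwise convergence in $\cK$ implies convergence in norm.

\begin{lemma}\label{inv}
The operators $P^v_{t,T}$ for $v\in U$, $G_{t,T}$ and $S_{t,T}$ map $\cK$ into itself.
\end{lemma}

\begin{proof}
By (F2) and the stability properties of $\cK$, it is enough to treat $P^v_{t,T}$. Fix $v$ and omit it from the coefficients. Let $W^1,W^2$ be independent $d$-dimensional Brownian motions. Starting at time $t$ from $x\ne y$, solve
\begin{align*}
dX_s&=b(s,X_s)\,ds+\Sigma(s,X_s)\,dW^1_s+\kappa\,dW^2_s,\\
dY_s&=b(s,Y_s)\,ds+\Sigma(s,Y_s)\,dW^1_s+\kappa(I-2e_se_s')\,dW^2_s,
\end{align*}
where $r_s=|X_s-Y_s|$ and $e_s=(X_s-Y_s)/r_s$. The coefficients have linear growth and are locally Lipschitz off the diagonal, so the solution exists up to the meeting time $\zeta$. After $\zeta$, continue the first equation and put $Y=X$. The matrix $I-2ee'$ is orthogonal and $\Sigma^2+\kappa^2I=\sigma\sigma'$. By uniqueness in law, $X$ and $Y$ have the laws of $X^{t,x,v}$ and $X^{t,y,v}$.

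Let $\Delta b$ and $\Delta\Sigma$ be the differences of the coefficients at $X_s$ and $Y_s$. Before $\zeta$, It\^o's formula gives
\[
dr=\Big(e\cdot\Delta b+\frac{|\Delta\Sigma|^2-|e'\Delta\Sigma|^2}{2r}\Big)ds+e'\Delta\Sigma\,dW^1+2\kappa\,e'dW^2 .
\]
The drift is at most $\Gamma r$, and the quadratic variation grows at rate at least $4\kappa^2=2\us$. We have $\psi_\eps'\ge0\ge\psi_\eps''$ and $|X|^2+|Y|^2\ge r^2/2$. So, by \eqref{ode}, the drift of $\Phi_\eps(X,Y)$ is at most
\[
\us\,\psi_\eps''(r)+\Gamma r\,\psi_\eps'(r)+\eps\big(2L-\tfrac12\lambda r^2\big)\le-C_fr .
\]
Thus $\Phi_\eps(X_s,Y_s)+C_f\int_t^sr_z\,dz$, stopped at $\zeta$, is a nonnegative local supermartingale, and hence a supermartingale. The two paths agree after $\zeta$, so for $g\in\cK$,
\[
|P^v_{t,T}g(x)-P^v_{t,T}g(y)|\le E\Big[C_f\int_t^{T\wedge\zeta}r_s\,ds+\Phi_\eps(X_{T\wedge\zeta},Y_{T\wedge\zeta})\Big]\le\Phi_\eps(x,y).\qedhere
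\]
\end{proof}

\begin{lemma}\label{fix}
There are a constant $\rho^*$ and a continuous function $w$ on $[0,\infty)\times\R^d$, $\tau$-periodic in time, such that $w(t,\cdot)\in\cK$ and
\begin{equation}\label{eig}
w(t,\cdot)=S_{t,T}w(T,\cdot)-\rho^*(T-t),\qquad 0\le t\le T .
\end{equation}
Moreover, with $C$ independent of $t,T,x$,
\begin{equation}\label{lin}
|w(t,x)|\le C(1+|x|),\qquad |S_{t,T}0(x)-\rho^*(T-t)|\le C(1+|x|).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{inv}, the continuous map $g\mapsto S_{0,\tau}g-S_{0,\tau}g(0)$ sends the compact convex set $\cK_0$ into itself. Schauder's theorem gives $g\in\cK_0$ and $\rho^*\in\R$ with $S_{0,\tau}g=g+\rho^*\tau$. Define
\[
w(t,\cdot)=S_{t,n\tau}g-\rho^*(n\tau-t)\qquad\text{for any integer }n\ge t/\tau .
\]
By (F1) and the periodicity of $S$, this does not depend on $n$, is continuous and periodic, and satisfies \eqref{eig}. Lemma \ref{inv} gives $w(t,\cdot)\in\cK$, so $|w|\le C(1+|x|^2)$ by \eqref{sub}.

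To improve the growth, evaluate \eqref{eig} at $x$ with $T=t+2|x|/\lambda$. For this choice, \eqref{mom} gives $E|X_T|^2\le L/\lambda+1$ under every control. Hence
\[
|w(t,x)|\le C\int_t^T\big(1+e^{-\lambda(s-t)/2}|x|\big)\,ds+C\le C'(1+|x|).
\]
It follows that $E|w(T,X_T)|\le C(1+|x|)$ for all $T\ge t$ and all controls. Together with \eqref{eig}, this gives the second bound.
\end{proof}

By \eqref{lin}, $\rho^*$ is the limit of the optimal finite-horizon averages over $\cV$. The same estimate applies to a single feedback.

\begin{theorem}\label{erg}
Under Assumption \ref{A}, for each $u\in\cU_t$ the limit
\[
\rho^u=\lim_{T\to\infty}\frac1TE\int_t^{t+T}f(s,X_s,u(s,X_s))\,ds
\]
exists and depends only on the periodic part of $u$. The value $\rho(t,x)$ is a constant $\rho$, and $\rho\le\rho^*$.
\end{theorem}

\begin{proof}
Let $\bar u\in\cA$ be the periodic function that agrees with $u$ from time $\hat t$ on. View $l(s,x,\bar u(s,x))$, $l\in\{b,\sigma,f\}$, as the coefficients of a system whose control set is one point. They are periodic, Lipschitz in $x$ and of linear growth, and they satisfy 3) and 4) of Assumption \ref{A}. Lemmas \ref{inv} and \ref{fix} used only these properties and measurability in time. So there is a number $\rho^u$, determined by $\bar u$, such that
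\[
|P^{\bar u}_{\hat t,T}0(y)-\rho^u(T-\hat t)|\le C_u(1+|y|),\qquad T\ge\hat t .
\]
By the Markov property at $\hat t$ and \eqref{mom}, $|P^u_{t,T}0(x)-\rho^u(T-t)|\le C_u'(1+|x|)$. This gives the limit, and \eqref{lin} gives $\rho^u\le\rho^*$. As $u$ ranges over $\cU_t$, the function $\bar u$ ranges over all periodic elements of $\cA$, whatever $t$ is. So $\sup_{u\in\cU_t}\rho^u$ depends on neither $t$ nor $x$.
\end{proof}

\section{Dynamic programming principle}\label{s4}

Equation \eqref{eig} is already the DPP over $\cV$ at deterministic times. To pass to $\cU_t$, we need one Lipschitz feedback that is nearly optimal from all starting points.

\begin{lemma}\label{fb}
Let $U$ be Lipschitz connected. For $g\in\cK$, $0\le t<T$ and $\eta>0$, there is $u\in\cA$ such that
\[
P^u_{t,T}g(x)\ge S_{t,T}g(x)-\eta(1+|x|^2)\qquad\text{for all }x\in\R^d .
\]
\end{lemma}

\begin{proof}
\emph{Step 1. Reduction to finitely many constant controls.} By Lemma \ref{inv}, the convergence in (F2) takes place in $\cK$, and hence in norm. We may therefore replace $S_{t,T}$ by a finite product of operators $G_{t_j,t_{j+1}}$. Feedbacks on the intervals $[t_j,t_{j+1})$ concatenate to an element of $\cA$. By the Markov property and \eqref{mom}, the total error is at most $1+L/\lambda$ times the sum of the individual errors. So it suffices to treat one factor, which we write again as $G_{t,T}g$ with $g\in\cK$.

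A supremum of continuous functions on $\R^d$ is the supremum of countably many of them. Thus $G_{t,T}g$ is a pointwise limit, and hence a norm limit, of finite maxima of the functions $P^v_{t,T}g$. It remains to prove the inequality with $S_{t,T}g(x)$ replaced by $h(t,x)$, where
\[
h=\max_{1\le j\le m}h_j,\qquad h_j(s,x)=P^{v_j}_{s,T}g(x),\qquad v_1,\dots,v_m\in U .
\]
By \eqref{mom} and \eqref{sub}, $\sup_\alpha|P^\alpha_{t,T}g(x)|=o(|x|^2)$ as $|x|\to\infty$. So there is $R$ such that every feedback works for $|x|>R$. From now on $|x|\le R$.

\emph{Step 2. Policy improvement.} Let $i(s,y)$ be the least $j$ with $h_j(s,y)=h(s,y)$, and put $i=1$ for $s>T$. Mollifying $i$ gives Lipschitz functions $i_n$ with values in $[1,m]$ that converge to $i$ almost everywhere. Take a Lipschitz path $\gamma:[1,m]\to U$ with $\gamma(j)=v_j$. Then $u_n=\gamma(i_n)$ belongs to $\cA$, and $u_n\to v_i$ almost everywhere.

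Let $X=X^{t,x,u_n}$. For large $N$, let $\Theta$ be the exit time of $(s,X_s)$ from $Q=[t,T-1/N)\times\{|y|<N\}$. For continuous semimartingales, Tanaka's formula gives $d(Z\vee Z')\ge1_{\{Z\ge Z'\}}dZ+1_{\{Z<Z'\}}dZ'$. By induction on $m$, up to time $\Theta$,
\[
dh(s,X_s)\ge\sum_j1_{\{i(s,X_s)=j\}}\,dh_j(s,X_s).
\]
Since $\partial_sh_j=-H^{v_j}h_j$ by (F4), fact (F3) yields
\begin{equation}\label{imp}
E\Big[\int_t^\Theta f(s,X_s,u_n(s,X_s))\,ds+h(\Theta,X_\Theta)\Big]\ge h(t,x)-C_Q\|F_n\|_{L^{d+1}(Q)},
\end{equation}
where $F_n=\sum_j1_{\{i=j\}}(H^{u_n}h_j-H^{v_j}h_j)$. The functions $F_n$ tend to zero almost everywhere. On $Q$ they are dominated by $C\sum_j(1+|Dh_j|+|D^2h_j|)$. So, for fixed $N$, the last term of \eqref{imp} tends to zero as $n\to\infty$.

Finally, the standard bounds $E\sup_{t\le s\le T}|X_s|^4\le C$ and $E|X_T-X_{T-1/N}|^2\le C/N$ hold uniformly in the control and in $|x|\le R$. In particular, $\Theta=T-1/N$ outside an event of probability $O(N^{-4})$. The function $h$ is continuous on $[t,T]\times\R^d$, has at most quadratic growth, and equals $g$ at time $T$. Hence the left side of \eqref{imp} differs from $P^{u_n}_{t,T}g(x)$ by $o(1)$ as $N\to\infty$, uniformly in $n$ and $|x|\le R$. Choose $N$ large, and then $n$ large.
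\end{proof}

\begin{theorem}\label{dpp}
Let Assumption \ref{A} hold, and let $(w,\rho^*)$ be as in Lemma \ref{fix}. Let $0\le t\le T$, and let $\Theta$ be a stopping time with values in $[t,T]$, which may depend on the control. Then
\begin{equation}\label{DPP}
w(t,x)=\sup_{\alpha\in\cV}E\Big[\int_t^\Theta\big(f(s,X_s,\alpha_s)-\rho^*\big)\,ds+w(\Theta,X_\Theta)\Big].
\end{equation}
If $U$ is Lipschitz connected, then $\rho=\rho^*$, and \eqref{DPP} also holds with $\cU_t$ in place of $\cV$.
\end{theorem}

\begin{proof}
Write $M^\alpha_\Theta$ for the expression in brackets. By \eqref{eig} and (F1), $M^\alpha$ is a continuous supermartingale, so
\begin{equation}\label{sand}
EM^\alpha_T\le EM^\alpha_\Theta\le w(t,x).
\end{equation}
By \eqref{eig}, the supremum of the left side over $\cV$ is $w(t,x)$. This proves \eqref{DPP}.

Now let $U$ be Lipschitz connected and let $\eta>0$. Apply Lemma \ref{fb} with $g=w(0,\cdot)$ on $[t,\hat t\,]$ and on $[\hat t,\hat t+\tau]$. Use the first feedback before $\hat t$, and repeat the second periodically from $\hat t$ on. This defines $u\in\cU_t$. By \eqref{eig}, the Markov property and \eqref{mom},
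\[
EM^u_{\hat t+n\tau}\ge w(t,x)-(n+1)\,\eta\,c,\qquad n\ge0,\qquad c=1+L/\lambda+|x|^2 .
\]
Dividing by $n\tau$ and letting $n\to\infty$ gives $\rho^u-\rho^*\ge-\eta c/\tau$. Since $\eta$ is arbitrary, $\rho=\rho^*$ by Theorem \ref{erg}. If instead we fix $n$ with $\hat t+n\tau\ge T$ and let $\eta\to0$, then \eqref{sand} with horizon $\hat t+n\tau$ gives $\sup_{u\in\cU_t}EM^u_\Theta=w(t,x)$.
\end{proof}

\section{HJB equation}\label{s5}

The periodic HJB equation for a function $w$ and a constant $c$ is
\begin{equation}\label{HJB}
\partial_tw+\sup_{v\in U}H^vw=c\quad\text{on }[0,\tau)\times\R^d,\qquad w(0,\cdot)=w(\tau,\cdot).
\end{equation}

\begin{definition}
Let $w$ be continuous on $[0,\tau]\times\R^d$, with $w(0,\cdot)=w(\tau,\cdot)$. The pair $(w,c)$ is a viscosity solution of \eqref{HJB} if, for each $\varphi\in C^{1,2}([0,\tau]\times\R^d)$, the quantity $\partial_t\varphi+\sup_vH^v\varphi-c$ is nonnegative at local maxima and nonpositive at local minima of $w-\varphi$ in $[0,\tau)\times\R^d$.
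\end{definition}

\begin{theorem}\label{visc}
Under Assumption \ref{A}, the pair $(w,\rho^*)$ of Lemma \ref{fix} is a viscosity solution of \eqref{HJB}. In particular, $(w,\rho)$ is one if $U$ is Lipschitz connected.
\end{theorem}

\begin{proof}
This is the usual consequence of the DPP. Let $w-\varphi$ have a local extremum at $(t,x)$; we may assume that it equals $0$. The function $\Lambda^v=\partial_s\varphi+H^v\varphi-\rho^*$ is jointly continuous in $(s,y,v)$. For small $\delta\in(0,1)$, let $\Theta$ be the exit time of $(s,X_s)$ from $Q=[t,t+\delta)\times\{|y-x|<\delta\}$. By \eqref{DPP} and It\^o's formula,
\begin{equation}\label{zero}
\sup_{\alpha\in\cV}E\Big[\int_t^\Theta\Lambda^{\alpha_s}(s,X_s)\,ds+(w-\varphi)(\Theta,X_\Theta)\Big]=0 .
\end{equation}

At a minimum, suppose that $\Lambda^v(t,x)>0$ for some $v$. For small $\delta$, the constant control $v$ makes the expectation in \eqref{zero} positive, which is impossible.

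At a maximum, suppose that $\sup_v\Lambda^v(t,x)<0$. Since $U$ is compact, for small $\delta$ there is $a>0$ with $\Lambda^v\le-a$ on $Q$ for all $v$. The expectation in \eqref{zero} is then at most $-aE(\Theta-t)$. It\^o's formula for $(s-t)+|X_s-x|^2$ gives $\delta^2\le CE(\Theta-t)$, with $C$ independent of the control. So the supremum in \eqref{zero} is negative, which is again impossible.
\end{proof}

\section{Connection with the original statement}\label{s6}

In \cite[Section 4]{MZ}, the auxiliary function is a subsequential limit, as $\eps\to0$, of
\[
W_\eps(t,x)=\sup_{u\in\cU_t:\ \rho^u=\rho^\eps}\ \lim_{n\to\infty}\int_t^{n\tau}\big(Ef(s,X_s,u(s,X_s))-\rho^\eps\big)\,ds ,
\]
where $\rho^\eps$ is the average reward of an $\eps$-optimal feedback. Denote this limit by $W$. We first show that some condition on $U$ is needed.

\begin{example}\label{ex}
Take $d=1$, $U=\{-1,1\}$, $\tau=2\pi$, $b=-x$, $\sigma=\sqrt2$ and $f=vx+\cos s$. A Lipschitz feedback with values in $U$ does not depend on $x$, and all of \cite[Assumption 1]{MZ} holds. Since $EX_s=xe^{-(s-t)}$, every $\rho^u$ is zero. Thus $\rho=0$ and $W(t,x)=|x|-\sin t$.

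At $x=0$ and deterministic $\Theta>t$, the right side of the DPP for $(W,\rho)$ over $\cU_t$ equals $W(t,0)+E|X_\Theta|$. So the DPP fails. The function $\varphi=x^2-\sin t$ touches $W$ from below at $x=0$, where $\partial_t\varphi+\sup_vH^v\varphi=2>\rho$. So the HJB equation fails too.

No other continuous periodic function $\tilde w$ of linear growth satisfies this DPP. Otherwise constant controls and (F2) would give $\tilde w(0,\cdot)\ge S_{0,n\tau}\tilde w(0,\cdot)$ for all $n$, and hence $\rho^*\le0$. But the control $\alpha_s=\operatorname{sign}X_s$ shows that $\rho^*=\sqrt{2/\pi}$.
\end{example}

\begin{remark}
Suppose that $U$ is Lipschitz connected and that, as written in \cite{MZ}, one constant in 2) serves all $u\in\cA$. Then $W$ and $w$ differ by a constant, so Theorems \ref{dpp} and \ref{visc} hold for $W$ as well.

Indeed, a Lipschitz feedback can take any prescribed values $v,v'$ at points $x\ne y$. So $|l(s,x,v)-l(s,y,v')|\le C_l|x-y|$, and letting $y\to x$ shows that $l$ does not depend on the control. (This is why we let the constant depend on $u$.) By \eqref{eig}, $W(t,x)=w(t,x)-\lim_nEw(0,X^{t,x}_{n\tau})$.

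To see that this limit exists and is constant, add $1$ inside the bracket defining $q_1$. The proof of Lemma \ref{inv} then gives $E(\zeta-t)\le C(1+|x|^2+|y|^2)$. Put $p_n(x)=Ew(0,X^{0,x}_{n\tau})$. The Cauchy--Schwarz and Markov inequalities, with \eqref{mom} and \eqref{lin}, give $|p_n(x)-p_n(0)|\le C(1+|x|^2)/\sqrt n$. By the Markov property,
\[
|Ew(0,X^{t,x}_{(m+n)\tau})-p_n(0)|\le C(1+|x|^2)/\sqrt n\qquad\text{whenever }m\tau\ge t .
\]
Taking $(t,x)=(0,0)$ shows that $p_n(0)$ converges. The limit for any $(t,x)$ is then $\lim_np_n(0)$.
\end{remark}

\section*{Conclusions}

Under Assumption \ref{A}, the only long-time estimates needed are the moment bound \eqref{mom} and the oscillation bound of Lemma \ref{inv}. They give a fixed point over one period, from which ergodicity, the DPP over progressive controls and the HJB equation follow. Lipschitz connectedness of $U$ is used once, to interpolate between finitely many control values. It ensures that Lipschitz feedbacks achieve the same value as progressive controls.

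\begin{thebibliography}{99}

\bibitem{AL} M. Arisawa and P.-L. Lions. On ergodic stochastic control. \emph{Comm. Partial Differential Equations} 23 (1998), 2187--2217.

\bibitem{BC} M. Bardi and A. Cesaroni. Liouville properties and critical value of fully nonlinear elliptic operators. arXiv:1604.03859.

\bibitem{CF} S. N. Cohen and V. Fedyashov. Ergodic BSDEs with jumps and time dependence. arXiv:1406.4329.

\bibitem{Co} G. Conforti. Coupling by reflection for controlled diffusion processes: turnpike property and large time behavior of Hamilton Jacobi Bellman equations. arXiv:2206.04009.

\bibitem{CFP} A. Cosso, M. Fuhrman and H. Pham. Long time asymptotics for fully nonlinear Bellman equations: a backward SDE approach. arXiv:1410.1125.

\bibitem{EGZ} A. Eberle, A. Guillin and R. Zimmer. Quantitative Harris type theorems for diffusions and McKean--Vlasov processes. arXiv:1606.06012.

\bibitem{FHT} M. Fuhrman, Y. Hu and G. Tessitore. Ergodic BSDEs and optimal ergodic control in Banach spaces. arXiv:0707.4214.

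\bibitem{HM} M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, Birkh\"auser, 2011, 109--117.

\bibitem{HL} Y. Hu and F. Lemonnier. Ergodic BSDE with an unbounded and multiplicative underlying diffusion and application to large time behavior of viscosity solution of HJB equation. arXiv:1801.01284.

\bibitem{Kr} N. V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society, 1968.

\bibitem{LLT} X. Lin, M. Lise and N. Touzi. Path-dependent ergodic optimal control and backward stochastic differential equations. arXiv:2606.06757.

\bibitem{LR} T. Lindvall and L. C. G. Rogers. Coupling of multidimensional diffusions by reflection. \emph{Ann. Probab.} 14 (1986), 860--872.

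\bibitem{MZ} C. Ma and H. Zhao. Ergodic stochastic optimal control problems. arXiv:2608.15243.

\bibitem{Po} A. Porretta. Decay rates of convergence for Fokker--Planck equations with confining drift. arXiv:2210.11090.

\bibitem{PY} S. Pradhan and S. Y\"uksel. Near optimality of Lipschitz and smooth policies in controlled diffusions. arXiv:2405.16223.

\bibitem{PW} E. Priola and F.-Y. Wang. Gradient estimates for diffusion semigroups with singular coefficients. \emph{J. Funct. Anal.} 236 (2006), 244--264.

\end{thebibliography}
\end{document}
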